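# Peaceman–Rachford Splitting with Variable Scaling: The Best Rate for Symmetric Problems without Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Peaceman–Rachford method is studied with a scaling parameter that may change, arbitrarily slowly, after each half step. For self-adjoint monotone linear operators, one of them bounded and strongly monotone, the best asymptotic rate over all parameter cycles is shown to be invariant under compact perturbations. No commutativity is assumed. In $\mathbb R^n$, some cycle of $O(2^n)$ iterations yields the exact solution. With one parameter per iteration, finite termination is proved for almost all pairs of symmetric positive definite matrices.

For nonlinear problems with one Lipschitz continuous, strongly monotone operator and a self-adjoint linearization at the solution, a rule based only on residual norms attains the best rate of the linearization. In particular, with half step scaling it minimizes $f+g-\langle v,\cdot\rangle$ on $\mathbb R^n$ R-superlinearly for almost every $v$, provided that $f\in C^2$ is strongly convex with Lipschitz gradient and $g$ is closed, proper and convex.

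*Key words:* Operator splitting, alternating direction implicit method, variable scaling parameter, finite termination, superlinear convergence

*2020 MSC:* 47H05, 47J25, 65F10, 65K05

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be Lipschitz continuous and strongly monotone, and let $B:H\rightrightarrows H$ be maximal monotone. We seek the unique solution $x^*$ of

$$0\in A(x)+B(x). \tag{1}$$

An iteration of the Peaceman–Rachford (PR) method [13, 16] consists of two half steps with scaling parameters $\mu_k,\nu_k>0$.

(a) Find $(y^k,b^k)\in\operatorname{graph}B$ with

$$y^k+\mu_kb^k=x^k-\mu_kA(x^k). \tag{2}$$

(b) Find $x^{k+1}\in H$ with

$$x^{k+1}+\nu_kA(x^{k+1})=y^k-\nu_kb^k. \tag{3}$$

For matrices this is the alternating direction implicit (ADI) method, where separate parameters for the half steps are classical [6, 22]. For $\nu_k=\mu_k$ it is the member of the Douglas–Peaceman–Rachford–Varga (DPRV) family [9] with relaxation parameter $\gamma_k=2$.

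The parameters are varied in order to gain speed. For commuting symmetric positive definite matrices the gain is well understood [5, 21, 22]. The reciprocal eigenvalues give the exact solution in finitely many steps, and Zolotarev's parameters reduce the dependence on the condition number $\kappa$ from $\sqrt\kappa$ to $\ln\kappa$. Both facts rest on simultaneous diagonalization. Without commutativity there are convergence criteria [1, 17] and rates for special elliptic problems [23].

For nonlinear problems, He, Liao and Wang [11] and Dong and Fischer [9] proved convergence if the relative changes of the parameter are summable; see also [3, 14]. The rate in [9] is linear, as it is for a f%ixed parameter. Superlinear convergence has been obtained by adding Newton-type directions [20]. To our knowledge, it has not been known whether scalar scaling alone can give finite termination or superlinear convergence for general noncommuting operators.

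We show that it can, provided the problem is symmetric. Section 4 treats self-adjoint linear operators with separate half step parameters. There, the best rate depends on $A$ and on the resolvent of $B$ only modulo compact operators. In finite dimensions some parameter cycle terminates, and a compact commutator suffices for Zolotarev's rate. Section 5 proves finite termination with $\nu_k=\mu_k$ for almost all symmetric positive definite pairs. Section 6 gives a self-adaptive rule that carries these rates over to nonlinear problems with a self-adjoint linearization. The cycles can be very long, so the results describe what scaling can achieve asymptotically. We do not claim practical efficiency.

Our main device is to follow a cycle by one new parameter and then by its mirror image. A similar recursion defines the silver stepsizes [2]. The averaging of singular values in Section 4 is adapted from Bochi and Viana [8] and Bochi and Morris [7]. They create the required cancellation by perturbing the matrices, whereas here it comes from the choice of a parameter.

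## 2. Preliminaries

This section fixes the notation and contains two auxiliary results. The moduli of strong monotonicity and of Lipschitz continuity of $A$ are denoted by $\alpha>0$ and $L\ge\alpha$. We write $J_\mu:=(I+\mu B)^{-1}$ and $b^*:=-A(x^*)$.

**Definition 1.** $(A,B)$ is a *symmetric linear pair* if $A$ and $J_1$ are linear and self-adjoint.

For such a pair, $\alpha I\le A\le LI$, $0\le J_1\le I$, and $\operatorname{graph}B=\{(J_1h,h-J_1h)\mid h\in H\}$. Consequently,

$$J_\mu=J_1\big(J_1+\mu(I-J_1)\big)^{-1}. \tag{4}$$

For example, $B$ may be any nonnegative self-adjoint operator, bounded or not, or the normal cone operator of a closed subspace.

**Definition 2.** Problem (1) has a *symmetric linearization* if $A$ is Fréchet differentiable at $x^*$, $J_1$ is Fréchet differentiable at $x^*+b^*$, and both derivatives are self-adjoint. The linearization is the symmetric linear pair $(\hat A,\hat B)$ with $\hat A=A'(x^*)$ and $(I+\hat B)^{-1}=J_1'(x^*+b^*)$.

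**Lemma 1.** *In the situation of Definition 2, each $J_\mu$ is Fréchet differentiable at $x^*+\mu b^*$ with derivative $(I+\mu\hat B)^{-1}$.*

*Proof.* The map $\Psi:=J_1+\mu(I-J_1)$ sends $y+b$ to $y+\mu b$ for $(y,b)\in\operatorname{graph}B$. It has the Lipschitz continuous inverse $J_\mu+\mu^{-1}(I-J_\mu)$. Let $D:=J_1'(x^*+b^*)$. Since $0\le D\le I$, the derivative $D+\mu(I-D)$ of $\Psi$ at $x^*+b^*$ is invertible. Hence $\Psi^{-1}$ is differentiable at $x^*+\mu b^*$. Now use $J_\mu=J_1\circ\Psi^{-1}$ and (4). □

For a bounded linear operator $P$ on $H$ let

$$s_j(P):=\inf\{\|P-K\|\mid\operatorname{rank}K<j\},\qquad\omega_j(P):=s_1(P)\cdots s_j(P),\qquad\omega_0(P):=1.$$

We use the following standard facts, see [19, Chapter V].

- The numbers $s_j(P)$ decrease to the essential norm $\|P\|_e$, the distance of $P$ from the compact operators.
- $\omega_j(P)$ is the norm of the exterior power $\Lambda^jP$. Thus $\omega_j$ is submultiplicative and $\omega_j(P^*)=\omega_j(P)\le\|P\|^j$.
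- If $s_j(P)>s_{j+1}(P)$, then $|P|:=(P^*P)^{1/2}$ has a $j$-dimensional invariant subspace with eigenvalues $s_1(P),\dots,s_j(P)$. Its norm on the orthogonal complement is $s_{j+1}(P)$.

**Lemma 2.** *Let the bounded self-adjoint operators $M_\mu$ depend norm-continuously on $\mu\in[1/L,1/\alpha]$, with $M_{1/L}\ge0\ge M_{1/\alpha}$. Then, for every bounded $P$ and every $j\ge1$, there is $\mu\in[1/L,1/\alpha]$ with*

$$\omega_j(P^*M_\mu P)\le2\|M_\mu\|^j\,\omega_{j-1}(P)\,\omega_{j+1}(P). \tag{5}$$

*Proof.* We omit the argument $P$. If $s_j=s_{j+1}$, then $\omega_j^2=\omega_{j-1}\omega_{j+1}$, and (5) holds for all $\mu$.

Let $s_j>s_{j+1}$, and let $V$ be the invariant subspace above. The space $\Lambda^jH$ is the orthogonal sum of the subspaces $\Lambda^{j-i}V\otimes\Lambda^iV^\perp$, $0\le i\le j$. Each is invariant under $\Lambda^j|P|$, whose norm there is at most $\omega_{j-i}s_{j+1}^i$. Therefore $\Lambda^jP=X+Y$ with

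$$\|X\|=\omega_j,\qquad\|Y\|\le\omega_{j-1}s_{j+1},$$

where the range of $X$ is spanned by $\xi:=u_1\wedge\dots\wedge u_j$ for an orthonormal basis $u_1,\dots,u_j$ of $P(V)$.

The smallest eigenvalue of the symmetric matrix $(\langle u_p,M_\mu u_q\rangle)_{p,q}$ is nonnegative at $1/L$ and nonpositive at $1/\alpha$. It thus vanishes for some $\mu$. For this $\mu$ and $\mathcal M:=\Lambda^jM_\mu$ we have

$$\langle\xi,\mathcal M\xi\rangle=\det(\langle u_p,M_\mu u_q\rangle)=0.$$

Hence $X^*\mathcal MX=0$ and

$$\Lambda^j(P^*M_\mu P)=(\Lambda^jP)^*\mathcal MY+Y^*\mathcal MX.$$

Each term has norm at most $\|M_\mu\|^j\omega_j\omega_{j-1}s_{j+1}=\|M_\mu\|^j\omega_{j-1}\omega_{j+1}$. □

## 3. The PR method with variable scaling

From now on $\mu_0>0$ and $\tau\in(0,\infty]$ are arbitrary but fixed. For $s,t>0$ we write $s\sim t$ if both $s/t$ and $t/s$ are at most $1+\tau$.

**Variable Scaling PR Algorithm**

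Step 0. Take any $x^0\in H$ and put $k:=0$.

Step 1. Compute $(y^k,b^k)$ from (2). Terminate if $y^k=x^k$.

Step 2. Select $\nu_k\sim\mu_k$ and compute $x^{k+1}$ from (3).

Step 3. Select $\mu_{k+1}\sim\nu_k$, increase $k$ by one, and return to Step 1.

**Remark 1.** On termination $x^k=x^*$, and we then regard all later iterates as equal to $x^*$. For $\nu_k=\mu_k$ and $\tau<1$ the algorithm is an instance of that in [9], with $\gamma_k=2$ and the nonsummable tolerances $\tau_k=\tau$.

**Definition 3.** A *cycle* of length $m=m(\sigma)\ge1$ is a string $\sigma=(\sigma_1,\dots,\sigma_{2m})$ of positive numbers with

$$\mu_0=\sigma_1\sim\sigma_2\sim\dots\sim\sigma_{2m}\sim\mu_0.$$

To *run* $\sigma$ means to perform $m$ iterations with these half step parameters. The cycle is *simple* if $\sigma_{2i-1}=\sigma_{2i}$ for all $i$.

Cycles can be concatenated. In logarithmic coordinates, the cycles of a given length form a convex set, which has nonempty interior once the fixed first entry is omitted. The same holds for simple cycles, with one coordinate per iteration.

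For $x\in H$ let $r(x):=\|x-J_{\mu_0}(x-\mu_0A(x))\|$. The following estimates are standard; for (ii) compare [9, 13].

**Lemma 3.** *There are $K\ge1$ and $q\in[0,1)$ such that*

(i) *$\|x^{k+1}-x^*\|\le(1+\nu_k/\mu_k)(1+\mu_kL)\|x^k-x^*\|$ for all $k$;*

(ii) *$N$ iterations with all parameters equal to $\mu_0$ multiply $\|x^k-x^*\|$ by at most $(1+\mu_0L)q^N$;*

(iii) *$K^{-1}\|x-x^*\|\le r(x)\le K\|x-x^*\|$ for all $x\in H$.*

*Proof.* Put $e^k:=x^k-x^*$, $d^k:=A(x^k)-A(x^*)$ and $p:=e^k-\mu_kd^k$. Then

$$p=y^k-x^*+\mu_k(b^k-b^*),\qquad e^{k+1}+\nu_kd^{k+1}=y^k-x^*-\nu_k(b^k-b^*).$$

By monotonicity, $\|y^k-x^*\|$ and $\mu_k\|b^k-b^*\|$ are at most $\|p\|$, and $\|e^{k+1}\|\le\|e^{k+1}+\nu_kd^{k+1}\|$. Since $\|p\|\le(1+\mu_kL)\|e^k\|$, this gives (i) and the upper bound in (iii).

If $\mu_k=\nu_k=\mu_0$, then

$$\|e^{k+1}+\mu_0d^{k+1}\|^2\le\|p\|^2\le\Big(1-\frac{4\mu_0\alpha}{(1+\mu_0L)^2}\Big)\|e^k+\mu_0d^k\|^2,$$

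which yields (ii).

Finally, let $y:=J_{\mu_0}(x-\mu_0A(x))$. Then $A(y)-A(x)+(x-y)/\mu_0\in(A+B)(y)$, so $\alpha\|y-x^*\|\le(L+1/\mu_0)r(x)$. This gives the lower bound in (iii). □

## 4. The best rate for linear problems

Let $(A,B)$ be a symmetric linear pair. For any problem $v\in Ax+B(x)$ the errors satisfy $x^{k+1}-x^*=T(\mu_k,\nu_k)(x^k-x^*)$, where

$$T(\mu,\nu):=(I+\nu A)^{-1}\Big(\big(1+\tfrac\nu\mu\big)J_\mu-\tfrac\nu\mu I\Big)(I-\mu A). \tag{6}$$

For a cycle $\sigma$ let $P_\sigma:=T(\sigma_{2m-1},\sigma_{2m})\cdots T(\sigma_1,\sigma_2)$. Define

$$\rho(A,B):=\inf_\sigma\|P_\sigma\|^{1/m(\sigma)},\qquad\rho_e(A,B):=\inf_\sigma\|P_\sigma\|_e^{1/m(\sigma)}.$$

By the spectral radius formula, $\rho$ is the infimum of the asymptotic rates per iteration of periodically repeated cycles. No parameter sequence that stays in a compact subset of $(0,\infty)$ has a better rate in operator norm, because its initial segments can be completed to cycles by a bounded number of iterations.

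The next lemma writes the two half steps as self-adjoint operators.

**Lemma 4.** *With $Q_\mu:=I-\mu A$ put*

$$F_\mu:=\mu^{-1}(Q_\mu-Q_\mu J_\mu Q_\mu),\qquad G_\nu:=(A+B)^{-1}-\nu(I+\nu A)^{-1}.$$

*These operators are bounded, self-adjoint and norm-continuous in their parameters. Moreover,*

$$T(\mu,\nu)=G_\nu F_\mu,\qquad F_{1/L}\ge0\ge F_{1/\alpha}.$$

*Proof.* The operator $A+B$ is maximal monotone and strongly monotone, so $(A+B)^{-1}$ is bounded and defined everywhere. It is self-adjoint because $\langle y,b'\rangle=\langle y',b\rangle$ for all $(y,b),(y',b')\in\operatorname{graph}B$. Together with (4), this proves the first assertion.

Let one iteration lead from $x$ via $(y,b)$ to $x^+$, and set $w:=Ay+b$. By (2),

$$w=\mu^{-1}Q_\mu(x-y)=F_\mu x.$$

By (3), $(I+\nu A)x^+=(I+\nu A)y-\nu w$. Since $y=(A+B)^{-1}w$, we obtain $x^+=G_\nu w$.

For $\mu=1/L$ we have $0\le Q_\mu\le I$, and so $Q_\mu J_\mu Q_\mu\le Q_\mu^2\le Q_\mu$. For $\mu=1/\alpha$ we have $Q_\mu\le0\le Q_\mu J_\mu Q_\mu$. □

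The operator $F_\mu$ is the Hessian of the forward–backward envelope [15], which is normally used only for $\mu<1/L$. What we need is its change of sign.

Fix an integer $\ell\ge1$ with $(1+\tau)^{2\ell}\ge\max\{\mu_0L,\,1/(\mu_0\alpha)\}$, and put $c:=2\ell+1$.

**Lemma 5.** *There is $C\ge1$ with the following property. For every cycle $\sigma$ and every $j\ge1$ there is a cycle $\sigma'$ of length $2m(\sigma)+c$ such that*

$$\omega_i(P_{\sigma'})\le C^i\omega_i(P_\sigma)^2\quad\text{for all }i\ge1, \tag{7}$$

$$\omega_j(P_{\sigma'})\le C^j\omega_{j-1}(P_\sigma)\,\omega_{j+1}(P_\sigma). \tag{8}$$

*Proof.* For $\mu\in[1/L,1/\alpha]$ let $\pi_i:=\mu_0(\mu/\mu_0)^{i/(2\ell)}$, $0\le i\le2\ell$. By the choice of $\ell$,

$$\sigma':=(\sigma_1,\dots,\sigma_{2m},\ \pi_0,\dots,\pi_{2\ell-1},\ \mu,\ \pi_{2\ell-1},\dots,\pi_0,\ \sigma_{2m},\dots,\sigma_1,\ \mu_0)$$

is a cycle of length $2m+c$. In $P_{\sigma'}$, the odd positions of $\sigma'$ contribute factors $F$ and the even positions contribute factors $G$. All factors are self-adjoint, so

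$$P_{\sigma'}=G_{\mu_0}P_\sigma^*M_\mu P_\sigma,$$

where

$$M_\mu:=U_\mu^*F_\mu U_\mu,\qquad U_\mu:=G_{\pi_{2\ell-1}}F_{\pi_{2\ell-2}}\cdots G_{\pi_1}F_{\pi_0}.$$

By Lemma 4, the family $M_\mu$ satisfies the hypotheses of Lemma 2. It does not depend on $\sigma$. Let $C:=\max\{1,\ 2\|G_{\mu_0}\|\max_\mu\|M_\mu\|\}$. Then (7) holds for every $\mu$, and (8) holds for the $\mu$ supplied by Lemma 2. □

**Theorem 1.** *Let $(A,B)$ be a symmetric linear pair.*

(a) *If $\dim H=n<\infty$, there is a cycle $\sigma$ of length less than $(\ell+1)2^{n+1}$ with $P_\sigma=0$. It solves $v\in Ax+B(x)$ exactly, for every $v$ and every starting point.*

(b) *In any Hilbert space, $\rho(A,B)=\rho_e(A,B)$.*

*Proof.* (a) If $\operatorname{rank}P_\sigma\le j$, then $\omega_{j+1}(P_\sigma)=0$, and (8) gives $\operatorname{rank}P_{\sigma'}\le j-1$. Start with the cycle $(\mu_0,\mu_0)$ and apply Lemma 5 for $j=n,n-1,\dots,1$. Each application doubles $m+c$, so the final length is $2^n(1+c)-c$.

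(b) Clearly $\rho_e\le\rho$. For the converse define

$$e_i(\sigma):=\big(C^i\omega_i(P_\sigma)\big)^{1/(m(\sigma)+c)},\qquad i\ge0.$$

Since $m(\sigma')+c=2(m(\sigma)+c)$, the inequalities (7) and (8) become

$$e_i(\sigma')\le e_i(\sigma),\qquad e_j(\sigma')^2\le e_{j-1}(\sigma)\,e_{j+1}(\sigma). \tag{9}$$

Fix $\sigma$ and apply Lemma 5 repeatedly, using every $j\ge1$ infinitely often. Along the resulting cycles each $e_i$ decreases to a limit $\bar e_i\ge0$. By (9),

$$\bar e_0=1,\qquad\bar e_j^{\,2}\le\bar e_{j-1}\bar e_{j+1}\quad\text{for all }j\ge1.$$

If $\bar e_1>0$, then all $\bar e_j$ are positive and the quotients $\bar e_{j+1}/\bar e_j$ are nondecreasing. So in every case $\bar e_1^{\,d}\le\bar e_d\le e_d(\sigma)$ for all $d\ge1$.

The lengths of the cycles tend to infinity, whence $\rho\le\bar e_1$. Since $\omega_d(P_\sigma)^{1/d}\to\|P_\sigma\|_e$ as $d\to\infty$, it follows that

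$$\rho\le(C\|P_\sigma\|_e)^{1/(m(\sigma)+c)}.$$

Apply this to the $N$-fold repetition of $\sigma$, use $\|P_\sigma^N\|_e\le\|P_\sigma\|_e^N$, and let $N\to\infty$. We get $\rho\le\|P_\sigma\|_e^{1/m(\sigma)}$ for every $\sigma$. □

**Corollary 1.** *Let $(A,B)$ be a symmetric linear pair.*

(a) *If $(\tilde A,\tilde B)$ is another such pair, and $\tilde A-A$ and $(I+\tilde B)^{-1}-J_1$ are compact, then $\rho(\tilde A,\tilde B)=\rho(A,B)$.*

(b) *If $AJ_1-J_1A$ is compact and the essential spectrum of $A$ lies in $[a,\kappa a]$ with $a>0$ and $\kappa>1$, then*

$$\rho(A,B)\le\exp\Big(-\frac{\pi^2}{2\ln(4\kappa)}\Big). \tag{10}$$

*Proof.* (a) By (4) and (6), the operators $P_\sigma$ of the two pairs differ by compact operators. Apply Theorem 1(b).

(b) Denote the right side of (10) by $\vartheta$. By Zolotarev's theorem and the bound in [4, Section 3], for each $p\ge1$ there are $t_1,\dots,t_p>0$ with

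$$\max_{s\in[a,\kappa a]}\ \prod_{i=1}^p\frac{|1-t_is|}{1+t_is}\le2\vartheta^p.$$

Take a simple cycle $\sigma$ that uses each $t_i$ for $N$ consecutive iterations and connects these blocks by a number of iterations independent of $N$.

Modulo compact operators all factors in (6) commute. So, modulo compact operators, $P_\sigma$ is the product of the operators $2J_\mu-I$ and $(I-\mu A)(I+\mu A)^{-1}$ over all iterations, taken in any order. Each of them has norm at most one. Hence $\|P_\sigma\|_e\le(2\vartheta^p)^N$. Letting $N\to\infty$ and then $p\to\infty$ gives $\rho_e\le\vartheta$, and Theorem 1(b) applies. □

**Remark 2.** If no restriction is placed on the parameters, one may take $M_\mu=F_\mu$ and start from $P=I$. Then $2^n-1$ iterations suffice in Theorem 1(a). All $\nu_k$ can be equal, and the $\mu_k$ take at most $n$ values, all in $[1/L,1/\alpha]$. We do not know whether polynomially many iterations always suffice.

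**Remark 3.** Let $H$ be the space of square integrable vector fields on a torus. Let $A$ be multiplication by a continuous positive scalar function whose maximum and minimum have ratio $\kappa>1$, and let $B$ be the normal cone operator of the gradient fields. With a constant parameter, the PR method is then the Eyre–Milton scheme for periodic conductivity problems [10].

Here $J_1$ is the Fourier multiplier with symbol $\xi\xi^T/|\xi|^2$. Its commutator with multiplication by a trigonometric polynomial is compact, since differences of shifted symbols vanish at infinity. By uniform approximation, $AJ_1-J_1A$ is compact, and (10) holds. In contrast, $2J_1-I$ is an isometry, so every $T(\mu,\mu)$ has essential spectral radius at least $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Remark 4.** Insensitivity to compact perturbations is familiar for methods whose error operator is a polynomial in one operator, such as conjugate gradients [24]. Freely chosen relaxation parameters with fixed scaling would also give a polynomial method. Theorem 1 uses no relaxation, and the factors of $P_\sigma$ need not commute.

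## 5. One parameter per iteration

The cycle $\sigma'$ of Lemma 5 is in general not simple, so the case $\nu_k=\mu_k$ needs a different argument. Let $A$ and $B$ be symmetric positive definite $n\times n$ matrices, put $S:=A+B$, and write

$$T(\mu):=T(\mu,\mu)=I-2\mu(I+\mu S+\mu^2BA)^{-1}S. \tag{11}$$

We impose three conditions.

(G1) For the eigenvalues $\lambda_1,\dots,\lambda_n$ of $S$, the sums $\lambda_i+\lambda_j$ with $i\le j$ are pairwise distinct.

(G2) In an eigenbasis of $S$, no off-diagonal entry of $(BA)^{-1}$ vanishes.

(G3) For every $\mu>0$, each positive eigenvalue of $T(\mu)$ has geometric multiplicity one.

**Lemma 6.** (i) *There are continuous semialgebraic functions $h_1,\dots,h_{2n}:[0,1)\to(0,\infty)$ such that the positive eigenvalues of $T(\mu)$ are exactly the numbers $t^2$ with $t\in(0,1)$ and $h_i(t)=\mu$ for some $i$. Under (G3), the values $h_1(t),\dots,h_{2n}(t)$ are distinct for each $t\in(0,1)$.*

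(ii) *Lebesgue almost all symmetric positive definite pairs satisfy (G1)–(G3).*

*Proof.* (i) Put $R_A:=2(I+\mu A)^{-1}-I$ and define $R_B$ in the same way. The matrix $T(\mu)$ is similar to $R_BR_A$, which has norm less than one. For $t\in(0,1)$, the projection $(u,w)\mapsto u$ maps the kernel of the symmetric matrix

$$N(\mu,t):=\begin{pmatrix}R_A&tI\\ tI&R_B\end{pmatrix}$$

bijectively onto $\ker(R_BR_A-t^2I)$.

For fixed $t\in[0,1)$, the matrix $N(\mu,t)$ is strictly decreasing in $\mu$. It is positive definite at $\mu=0$ and negative definite for large $\mu$. So its $i$th eigenvalue has a unique zero $\mu=h_i(t)$, which is continuous and semialgebraic in $t$. If two of the $h_i(t)$ coincide, the kernel has dimension at least two.

(ii) Condition (G1) holds for almost all $S$. Fix such an $S$ and work in its eigenbasis. The entries of $((S-A)A)^{-1}$ are rational functions of $A$. For $A=S/2+\varepsilon E$ with $E$ symmetric,

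$$(S-A)A=\tfrac14S^2+\tfrac\varepsilon2(SE-ES)-\varepsilon^2E^2.$$

The first order term shows that no off-diagonal entry of the inverse vanishes identically. By Fubini's theorem, (G2) holds almost everywhere.

The symmetric matrices of corank $p$ form a submanifold of codimension $p(p+1)/2$. Its normal space consists of the quadratic forms on the kernel. For $t\in(0,1)$ the projection $(u,w)\mapsto u$ is injective on $\ker N$, so variations of $A$ produce all these forms. Thus $(A,B,\mu,t)\mapsto N$ is transversal to each of these submanifolds. The points $(A,B,\mu,t)$ with corank at least two therefore form a finite union of submanifolds of codimension at least three. Projecting out the two variables $\mu$ and $t$ leaves a null set, outside of which (G3) holds. □

Below, a *word* is a finite product of matrices $T(\mu)$ with arbitrary parameters $\mu>0$.

**Lemma 7.** *Assume (G1) and (G2), and let $1\le d\le n$. For each nonzero $u\in\Lambda^d\mathbb R^n$, the vectors $(\Lambda^dW)u$, where $W$ ranges over all words, span $\Lambda^d\mathbb R^n$.*

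*Proof.* The span $V$ is invariant under all $\Lambda^dT(\mu)$. It contains $u$, since $T(\mu)\to I$ as $\mu\to0$. The matrices $X$ for which $\frac{d}{ds}\Lambda^d(I+sX)|_{s=0}$ leaves $V$ invariant form a Lie algebra $\mathfrak g$. Expanding (11) at $\mu=0$ and at $\mu=\infty$ shows that $\mathfrak g$ contains $S$ and $(BA)^{-1}S$.

We now argue as in [12]. In an eigenbasis of $S$, the matrix units $E_{ij}$ with $i\ne j$ are eigenvectors of $X\mapsto SX-XS$. By (G1), their eigenvalues $\lambda_i-\lambda_j$ are distinct and nonzero. By (G2), each of them occurs in $(BA)^{-1}S$. Hence $\mathfrak g$ contains all these $E_{ij}$, and therefore $\mathfrak{sl}_n(\mathbb R)$. The latter acts irreducibly on $\Lambda^d\mathbb R^n$. □

**Theorem 2.** *If the symmetric positive definite matrices $A,B$ satisfy (G1)–(G3), there is a simple cycle $\sigma$ with $P_\sigma=0$. In particular, this is true for almost all such pairs.*

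*Proof.* Let $d$ be the least rank of $P_\sigma$ over all simple cycles, and suppose that $d\ge1$. We first derive a positivity property in $\Lambda^d\mathbb R^n$, an obstruction of the kind known from the theory of matrix semigroups [18]. We then show that it is incompatible with Lemma 6(i).

*Step 1: a sign condition.* Let $E=P_\sigma$ have rank $d$, and write $\Lambda^dE=\xi\eta^T$. For every simple cycle $\sigma'$ the matrix $EP_{\sigma'}E$ has rank $d$. Hence

$$\phi(\sigma'):=\eta^T(\Lambda^dP_{\sigma'})\xi\ne0.$$

The simple cycles of a given length form a connected set. So the sign of $\phi(\sigma')$ depends only on $m(\sigma')$.

*Step 2: regular parameters.* Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $T(\mu)$, ordered by decreasing modulus. Call $\mu>0$ *regular* if they are nonzero and the products $\zeta_i\zeta_j$ with $i\le j$ are pairwise distinct. This means that a certain symmetric polynomial in the eigenvalues, and thus a rational function of $\mu$, does not vanish.

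As $\mu\to0$, the eigenvalues are $1-2\mu\lambda_i+o(\mu)$. By (G1), all small $\mu$ are regular, and their eigenvalues are real and positive. Hence only finitely many $\mu$ are not regular.

For regular $\mu$ the eigenvalues are simple, and two of them have equal modulus only if they are conjugate. So there are two possibilities for the eigenvalues of largest modulus of $\Lambda^dT(\mu)$:

- if $d=n$ or $|\zeta_d|>|\zeta_{d+1}|$, there is just the simple real eigenvalue $z=\zeta_1\cdots\zeta_d$;
- otherwise there is a pair $z,\bar z$ of simple nonreal eigenvalues.

*Step 3: for regular $\mu$, the first case holds and $z>0$.* Let $l$ and $e$ be left and right eigenvectors for $z$. Put $\xi':=(\Lambda^dT(\mu_0))\xi$, which is nonzero by Step 1. By Lemma 7, applied to real and imaginary parts if necessary, there are words $W_1,W_2$ with

$$l^T(\Lambda^dW_1)\xi'\ne0,\qquad\eta^T(\Lambda^dW_2)e\ne0. \tag{12}$$

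These expressions are rational in the parameters of the words, and $T(0)=I$. Therefore (12) holds for a dense set of words of each sufficiently large length. For large lengths, the parameter strings that connect $\mu_0$ to $\mu$ under the relation $\sim$ contain an open set, and likewise in the opposite direction. We may thus assume that, for all $p\ge1$,

$$W_2T(\mu)^pW_1T(\mu_0)$$

is the error operator of a simple cycle.

By (12), the value of $\phi$ on this cycle is $\operatorname{Re}(\beta z^p)+o(|z|^p)$ with some $\beta\ne0$, which is real if $z$ is real. Its sign is eventually constant if $z>0$. It changes infinitely often if $z$ is negative or nonreal. Since $z>0$ for small $\mu$, Step 1 shows that $\phi$ has one sign on all sufficiently long simple cycles. Hence $z>0$ for every regular $\mu$.

For regular $\mu$, call $\zeta_1,\dots,\zeta_d$ *dominant*. These are the eigenvalues of modulus at least $\theta(\mu):=|\zeta_d|$, and $\theta$ is continuous on $(0,\infty)$. The dominant eigenvalues are closed under conjugation and have a positive product. Consequently,

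$$\#\{\text{positive dominant eigenvalues of }T(\mu)\}\equiv d\pmod 2. \tag{13}$$

*Step 4: dominance is constant along each curve $h_i$.* Fix $i$. The function $h_i$ takes each value at most $n$ times on $(0,1)$. So $h_i(t)$ is regular for all but finitely many $t$. For these $t$, we claim that $t^2$ is either always or never dominant for $T(h_i(t))$.

By Step 3 and continuity, dominance is locally constant between the exceptional points. Let $\bar t\in(0,1)$ be exceptional and put $\bar\mu:=h_i(\bar t)$. If $\bar t^2\ne\theta(\bar\mu)$, continuity shows that dominance does not change at $\bar t$.

Now let $\bar t^2=\theta(\bar\mu)$, and consider regular $\mu$ close to $\bar\mu$. The eigenvalues of $T(\mu)$ form clusters around those of $T(\bar\mu)$. Positive dominant eigenvalues occur only in clusters around real numbers $\zeta\ge\bar t^2$. For $\zeta>\bar t^2$ the whole cluster is dominant, and the number of its real members has the parity of the multiplicity of $\zeta$. By (13), the number of real dominant eigenvalues in the cluster around $\bar t^2$ therefore has the same parity on both sides of $\bar\mu$.

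By Lemma 6(i), no other curve passes through $(\bar t,\bar\mu)$. So the real members of this cluster are the numbers $t^2$ with $t$ near $\bar t$ and $h_i(t)=\mu$. Being semialgebraic and finite-to-one, $h_i$ is strictly monotone on a small interval on each side of $\bar t$. There are two cases.

- If $h_i$ is monotone across $\bar t$, the cluster has exactly one real member on each side of $\bar\mu$. By parity, both are dominant or neither is.
- If $h_i$ has an extremum at $\bar t$, the cluster has no real member on one side of $\bar\mu$. On the other side it has two, one with $t<\bar t$ and one with $t>\bar t$. Again both are dominant or neither is.

This proves the claim.

*Step 5: the contradiction.* For small $\mu$ the eigenvalue $\zeta_1$ is positive and dominant. It lies on some curve $h_i$. By Step 4, $\theta(h_i(t))\le t^2$ for all but finitely many $t\in(0,1)$. Letting $t\to0$ gives $\theta(h_i(0))=0$.

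Thus $T(h_i(0))$ has fewer than $d$ nonzero eigenvalues, and $T(h_i(0))^n$ has rank less than $d$. This power is a factor of $P_{\sigma'}$ for some simple cycle $\sigma'$, which contradicts the choice of $d$.

The last assertion of the theorem follows from Lemma 6(ii). □

**Remark 5.** The proof gives no bound on the length of the cycle. We do not know whether (G1)–(G3) can be omitted.

## 6. Convergence rate for nonlinear problems

We return to problem (1). The cycles found above depend on the linearization at the unknown solution. The following rule finds good cycles by trial.

Let $\mathcal C$ be the set of all cycles or the set of all simple cycles. Let $\sigma^1,\sigma^2,\dots$ list all members of $\mathcal C$ whose entries are rational multiples of $\mu_0$. For each length they are dense in $\mathcal C$. By inserting copies of $(\mu_0,\mu_0)$ we arrange that $m(\sigma^i)\le i$ and that the entries of $\sigma^i$ lie in $[\mu_0/i,\,i\mu_0]$.

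**Self-Adaptive Scaling Rule**

For the epochs $i=1,2,\dots$ carry out the following steps.

Step A. Set the scores $c_1,\dots,c_i$ to zero.

Step B. Pick an index $j\le i$ with the least score. Run $\sigma^j$ from the current point $x$ to a point $x'$. Replace $c_j$ by the maximum of $c_j$ and the *factor* $\big(r(x')/r(x)\big)^{1/m(\sigma^j)}$ of this run.

Step C. Repeat Step B until at least $2^i$ iterations have been performed in this epoch.

Every cycle begins with $\mu_0$, so $r(x')$ is produced by the next half step. The rule needs no derivatives, no knowledge of $\alpha$ or $L$, and no restarts.

**Theorem 3.** *Let $A$ be Lipschitz continuous and strongly monotone, let $B$ be maximal monotone, and let the parameters be chosen by the Self-Adaptive Scaling Rule. Then the following holds for every $x^0\in H$.*

(a) *The sequence $\{x^k\}$ converges R-linearly to $x^*$.*

(b) *If (1) has a symmetric linearization $(\hat A,\hat B)$ and $\mathcal C$ is the set of all cycles, then*

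$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\rho_e(\hat A,\hat B).$$

*If, in addition, $\dim H<\infty$, the convergence is R-superlinear, that is, $\|x^k-x^*\|^{1/k}\to0$.*

(c) *If $H=\mathbb R^n$, (1) has a symmetric linearization consisting of positive definite matrices that satisfy (G1)–(G3), and $\mathcal C$ is the set of simple cycles, then the convergence is R-superlinear.*

*Proof.* We begin with a general observation. Let $\theta>0$ and $j$ be such that, in all sufficiently late epochs, every run of $\sigma^j$ has a factor of at most $\theta$. Then

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\theta. \tag{14}$$

Indeed, $c_j\le\theta$ throughout such an epoch $i\ge j$. An index whose score exceeds $\theta$ is therefore not chosen again in that epoch. So at most $i$ of its runs have a factor above $\theta$. The other runs do not increase $\theta^{-k}r(x^k)$.

By Lemma 3(i) and (iii), there is a constant $C_1\ge1$ such that any run in epoch $i$, or any initial part of one, multiplies $\theta^{-k}r(x^k)$ by at most $(C_1i^3)^i$. For $k$ in epoch $i$ we thus have

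$$\theta^{-k}r(x^k)\le\exp\big(O(i^3\ln i)\big).$$

Since $k\ge2^{i-1}$ for $i\ge2$, (14) follows from Lemma 3(iii).

(a) Choose $N$ with $K^2(1+\mu_0L)q^N\le1/2$. By Lemma 3, every run of the constant cycle of length $N$ has a factor of at most $2^{-1/N}$. This cycle is in the list, so (14) holds with $\theta=2^{-1/N}<1$.

(b) and (c) Let $\hat P_\sigma$ be the error operator of $\sigma$ for the pair $(\hat A,\hat B)$. Take $\sigma\in\mathcal C$ of length $m$ and $\theta>\|\hat P_\sigma\|^{1/m}$. For large $N$ we have $K^2\|\hat P_\sigma^N\|<\theta^{Nm}$. By density and continuity, some listed cycle $\sigma^j$ of length $Nm$ satisfies

$$K^2\|\hat P_{\sigma^j}\|<\theta^{Nm}. \tag{15}$$

A run of $\sigma^j$ defines a map $x\mapsto x'$ with fixed point $x^*$. The resolvents of $A$ are Lipschitz continuous inverses of the maps $I+\nu A$, so they are differentiable at $x^*+\nu A(x^*)$. By Lemma 1 and the chain rule, the map $x\mapsto x'$ has derivative $\hat P_{\sigma^j}$ at $x^*$.

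In view of (15) and Lemma 3(iii), every run of $\sigma^j$ that starts close enough to $x^*$ has a factor of at most $\theta$. By (a), this covers all its runs in late epochs. So (14) holds, and we conclude that

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\inf_{\sigma\in\mathcal C}\|\hat P_\sigma\|^{1/m(\sigma)}.$$

Assertion (b) now follows from Theorem 1, and (c) from Theorem 2. □

In convex minimization, no regularity has to be imposed on the second function.

**Corollary 2.** *Let $f\in C^2(\mathbb R^n)$ satisfy $\alpha I\le\nabla^2f\le LI$ with $\alpha>0$, and let $g:\mathbb R^n\to(-\infty,\infty]$ be closed, proper and convex. Apply the Self-Adaptive Scaling Rule, with all cycles, to $A=\nabla f-v$ and $B=\partial g$. Then, for almost every $v\in\mathbb R^n$, the iterates converge R-superlinearly from every starting point to the minimizer of $f+g-\langle v,\cdot\rangle$.*

*Proof.* By Rademacher's theorem, $J_1$ is differentiable outside a null set $Z$. Since $J_1$ is a gradient, its derivative is symmetric wherever it exists. The point $z=x^*+b^*$ satisfies

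$$v=\nabla f(J_1(z))+z-J_1(z).$$

The right side is a Lipschitz continuous function of $z$, so it maps $Z$ to a null set. For $v$ outside that set, the problem has a symmetric linearization, and Theorem 3(b) applies. □

**Remark 6.** Symmetry cannot be dropped. On $\mathbb R^2=\mathbb C$, let both $A$ and $B$ be multiplication by $1+\mathrm i$. For every $\mu>0$,

$$\frac{|1-\mu(1+\mathrm i)|^2}{|1+\mu(1+\mathrm i)|^2}\ge3-2\sqrt2.$$

Hence each iteration multiplies the norm of the error by at least $3-2\sqrt2$, whatever parameters are used.

**Remark 7.** Superlinear convergence does not carry over, in general, to the members of the DPRV family [9] with $\gamma_k=\gamma\in(0,2)$, such as the Douglas–Rachford method. For $A=B=I$, each of their iterations multiplies the error by $1-2\gamma\mu_k/(1+\mu_k)^2\ge1-\gamma/2$.
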